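# Does Memorization Need a Density? Dimension and Curvature Set the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the overparameterized linear model with $n$ samples and noise level $\sigma^2$. Cheng and Barber showed that for priors with a positive density and finite Fisher information, the optimal training error is of order $\sigma^4$ as $\sigma\to0$, so memorization is necessary. We determine how far this extends to priors without a density. For every smooth prior on a compact $k$-dimensional manifold and almost every design, memorization is necessary exactly when $k\ge n$, but the $\sigma^4$ law holds exactly when $k\ge n+4$. In the four dimensions between, the rates are $\sigma^{5/2}$, $\sigma^3$, $\sigma^{7/2}$ and $\sigma^4\log(1/\sigma)$. For $k\ge n+4$, we bound the memorization threshold through a sharp finite-sample curvature inequality. For arbitrary bounded priors, finite Riesz energy of order $n+4$ implies the $\sigma^4$ law, and no smaller order does.

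## 1 Introduction

Must a good predictor fit the noise when the signal is known to be low-dimensional? We study this question in the model
$$y=X\theta+\sigma\tau,\qquad(\theta,\tau)\sim\pi\times\mathsf N(0,I_n),$$
where $X\in\mathbb R^{n\times d}$ and $d\ge n$.

Cheng and Barber [2] showed that a near-optimal predictor must have nearly the same training error as the Bayes estimator. They also showed that this error is $(\mathsf J_\pi+o(1))\sigma^4$ at low noise, where $\mathsf J_\pi$ is the Fisher information of $X\theta$ per sample. Their theorem assumes that $\pi$ has a positive differentiable density and that $\mathsf J_\pi<\infty$. They expect low-noise memorization to disappear when the prior has low-dimensional support, and they leave that case outside their framework [2, Section 2.4.1]. Their one singular example is a Gaussian on a subspace.

For a Gaussian on a $k$-dimensional subspace, the training error passes directly from order $\sigma^2$ to order $\sigma^4$ at $k=n$. We show that no compact manifold without boundary behaves this way. There are three main results.

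1. **Dimension sets the rate.** We give matching upper and lower bounds for every smooth prior on a compact manifold. The $\sigma^4$ law needs four dimensions more than memorization does.
2. **Curvature controls the threshold.** For $k\ge n+4$, we bound $\mathsf J_\pi$ by the curvature of the support and the intrinsic Fisher information of the prior. Equality holds for round spheres and flat isotropic Gaussians.
3. **Four extra dimensions suffice without smoothness.** Here dimension is measured by Riesz energy. An example shows that the resulting exponents are optimal.

The intermediate rates come from the edge of the projected support. A smooth manifold folds over at this edge, so a fraction of order $\sigma^{(k-n+1)/2}$ of the prior lands within $\sigma$ of it. On that event the noise can push $y$ outside the set of possible fits, leaving a residual of order $\sigma$.

### 1.1 Related work

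The necessity of memorization was studied by Feldman [5] in classification and by Cheng, Duchi and Kuditipudi [3] in linear regression. The closest work is [2]. Wu and Verdú [15] study the first-order behavior of the minimum mean square error at low noise, including for singular inputs. In our terms, this is the limit of the training error divided by $\sigma^2$. Our rates concern the case where that limit is zero. Barletta and Dytso [1] relate the Fisher information of a Gaussian mixture to the entropy of a discrete mixing law.

Projection theorems, beginning with Marstrand [8], show that a measure of dimension above $n$ has absolutely continuous $n$-dimensional projections. Peres and Schlag [11] give Sobolev estimates for them. These are bounds on the density and its derivatives, whereas Fisher information also depends on where the density is small. Theorem 3(a) combines their type of energy calculation with the square-root inequality of Lions and Villani [7].

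Our upper bounds for manifolds use the integration by parts of Malliavin calculus. Negative moments of the gradient control Fisher information in the same way in [10]. The transversality of generic projections is classical [9], as are the singularities of the projected density when $n=1$ [13]. Our lower bound adapts the usual proof of Hardy's inequality on a convex domain.

## 2 Main results

### 2.1 Problem setup

All priors have finite second moment. Let $\widehat\theta_{\mathsf B}=\mathbb E[\theta\mid X,y]$, and define
$$\mathsf{Train}(\widehat\theta)=\frac1n\mathbb E\big[\|X\widehat\theta-y\|^2\mid X\big],\qquad \mathsf{Train}(\sigma^2)=\mathsf{Train}(\widehat\theta_{\mathsf B}).$$
Unless marked $\mathbb E_X$, expectations are conditional on $X$. A *Gaussian design* has i.i.d. $\mathsf N(0,1)$ entries. We write $\asymp$ when a ratio stays between positive constants as the parameter tends to zero. These constants may depend on $\pi$ and $X$.

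**Fisher information.** By Tweedie's formula, $\mathsf J(\sigma^2):=\mathsf{Train}(\sigma^2)/\sigma^4$ is the Fisher information of $y$ divided by $n$. It is non-increasing in $\sigma^2$, and we set
$$\mathsf J_\pi=\lim_{\sigma\to0}\mathsf J(\sigma^2)\in(0,\infty],\qquad \mathsf V_\pi=\tfrac1n\mathbb E\|X\theta\|^2 .$$
This agrees with the definition in [2] under the assumptions made there. Their bounds
$$\frac{\sigma^4}{\mathsf V_\pi+\sigma^2}\le\mathsf{Train}(\sigma^2)\le\frac{\sigma^4}{\mathsf J_\pi^{-1}+\sigma^2}\tag{1}$$
remain valid for every prior. The lower bound is the Cramér–Rao inequality for $y$. The upper bound follows by applying Stam's inequality [12] from a noise level that tends to zero. It implies memorization only if $\mathsf J_\pi<\infty$.

**Manifold priors.** A *manifold prior* has a smooth positive density $f$ with respect to volume on a smooth $k$-dimensional submanifold $M\subset\mathbb R^d$. We require $M$ to have no boundary and to be a closed subset of $\mathbb R^d$. Throughout,
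$$m=k-n.$$

Let $\mathrm{II}$ be the second fundamental form of $M$. For an orthonormal tangent basis $t_1,\dots,t_k$, put
$$h=\frac1k\sum_a\mathrm{II}(t_a,t_a),\qquad \|\mathrm{II}^\circ\|^2=\sum_{a,b}\|\mathrm{II}(t_a,t_b)-\delta_{ab}h\|^2 .$$
Thus $h$ is the mean curvature vector. A sphere of radius $R$ has $\|h\|=1/R$ and $\mathrm{II}^\circ=0$.

### 2.2 Training error on a manifold

**Theorem 1.** *Let $\pi$ be a manifold prior with $M$ compact. For Lebesgue-almost every $X$, as $\sigma\to0$,*
$$\mathsf{Train}(\sigma^2)\asymp\psi_m(\sigma):=\begin{cases}\sigma^2,&m<0,\\ \sigma^{(m+5)/2},&m=0,1,2,\\ \sigma^4\log(1/\sigma),&m=3,\\ \sigma^4,&m\ge4.\end{cases}$$
*In particular, $\mathsf{Train}(\sigma^2)=o(\sigma^2)$ if and only if $k\ge n$, and $\mathsf J_\pi<\infty$ if and only if $k\ge n+4$.*

The rate does not depend on the ambient dimension, the shape of $M$, or the density $f$.

### 2.3 Curvature and the memorization threshold

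By (1), memorization is necessary once $\sigma^2\ll\mathsf J_\pi^{-1}$. The next result bounds this threshold with explicit constants.

**Theorem 2.** *Let $\pi$ be a manifold prior with $m\ge4$, and let $X$ be a Gaussian design. Then*
$$\mathbb E_X\mathsf J_\pi\le\frac{\mathbb E\|\nabla_M\log f\|^2}{k(m-1)}+\frac{(k-1)(m-1)}{m(m-3)}\,\mathbb E\|h\|^2+\frac{2\,\mathbb E\|\mathrm{II}^\circ\|^2}{m(m-1)(m-3)}.\tag{2}$$
*Suppose $M$ is connected and the right side is finite. Then equality holds if and only if $\pi$ is uniform on a round $k$-sphere or is an isotropic Gaussian on an affine $k$-plane.*

If $k/n\to\rho>1$ and $\mathbb E\|\mathrm{II}^\circ\|^2=o(k^3)$, the bound becomes
$$\mathbb E_X\mathsf J_\pi\le\Big(\frac{\rho}{\rho-1}+o(1)\Big)\,\mathbb E\Big[\frac{\|\nabla_M\log f\|^2}{k^2}+\|h\|^2\Big]+o(1).\tag{3}$$
For a flat Gaussian prior with $\mathbb E\|\theta\|^2=1$, this recovers the limit $\rho/(\rho-1)$ of [2, Section 3.2].

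### 2.4 Priors with no smoothness

For independent $\theta,\theta'\sim\pi$, the Riesz energy of order $s$ is
$$\mathcal I_s(\pi)=\mathbb E\|\theta-\theta'\|^{-s}.$$
It is finite, for example, if every ball of radius $r$ has mass $O(r^{s'})$ for some $s'>s$.

**Theorem 3.** *Let $n<s\le n+4$.*

*(a) Let $\pi$ be any prior on the unit ball of $\mathbb R^d$, and let $X$ be a Gaussian design. For $0<\sigma\le1$,*
$$\mathbb E_X\mathsf{Train}(\sigma^2)\le C_n\,\mathcal I_s(\pi)^{1/2}\,\sigma^{2+(s-n)/2},$$
*where $C_n$ depends only on $n$. In particular, $\mathbb E_X\mathsf J_\pi\le C_n\,\mathcal I_{n+4}(\pi)^{1/2}$.*

*(b) If $d\ge n+4$, there is an absolutely continuous prior on the unit ball such that $\mathcal I_t(\pi)<\infty$ for all $0<t<s$ and, for almost every $X$,*
$$\limsup_{\sigma\to0}\frac{\mathsf{Train}(\sigma^2)}{\sigma^{2+(s-n)/2}}=\infty .$$

So the exponent in (a) is optimal, and no energy of order below $n+4$ guarantees $\mathsf J_\pi<\infty$. The priors in (b) have full Hausdorff dimension, so Hausdorff dimension cannot replace energy in (a).

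### 2.5 The tradeoff with prediction error

For positive definite $\Sigma$, let $\mathsf{Cost}_\Sigma(\widehat\theta)$ be the excess of $\mathbb E\|\widehat\theta-\theta\|_\Sigma^2$ over its minimum, and put $\lambda_\Sigma=\|X\Sigma^{-1/2}\|^2/n$. The following comparison [2, Section 2.2] needs no density:
$$\mathsf{Cost}_\Sigma(\widehat\theta)=\mathbb E\|\widehat\theta-\widehat\theta_{\mathsf B}\|_\Sigma^2\ge\lambda_\Sigma^{-1}\Big(\sqrt{\mathsf{Train}(\widehat\theta)}-\sqrt{\mathsf{Train}(\widehat\theta_{\mathsf B})}\Big)^2.\tag{4}$$

**Corollary 4.** *In the setting of Theorem 1, there are $c,C>0$, depending on $\pi,X,\Sigma$, such that for small $\sigma$:*

- *If $\mathsf{Train}(\widehat\theta)\ge C\psi_m(\sigma)$, then $\mathsf{Cost}_\Sigma(\widehat\theta)\ge\mathsf{Train}(\widehat\theta)/(4\lambda_\Sigma)$.*
- *If $\mathsf{Train}(\widehat\theta)\le c\,\psi_m(\sigma)$, then $\mathsf{Cost}_\Sigma(\widehat\theta)\ge c\,\psi_m(\sigma)$.*

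*The least cost of an exact interpolator is of order $\psi_m(\sigma)$.*

*Proof.* The lower bounds follow from (4) and Theorem 1. The interpolator $\widehat\theta_{\mathsf B}+X^+(y-X\widehat\theta_{\mathsf B})$ has cost at most $n\|\Sigma^{1/2}X^+\|^2\,\mathsf{Train}(\sigma^2)$. ∎

## 3 Examples with curved support

### 3.1 Priors concentrated near a manifold

Thickening a manifold prior brings it into the framework of [2]. The threshold $\mathsf J^{-1}$ then has the following order.

**Proposition 5.** *Let $\pi$ be as in Theorem 1, and put $\pi_\eta=\pi*\mathsf N(0,\eta I_d/d)$. For almost every $X$, as $\eta\to0$,*
$$\mathsf J_{\pi_\eta}^{-1}\asymp\begin{cases}\eta,&m<0,\\ \eta^{(3-m)/4},&m=0,1,2,\\ 1/\log(1/\eta),&m=3,\\ 1,&m\ge4.\end{cases}$$

For $0\le m\le3$ this threshold tends to zero, although the limiting prior still requires memorization at low noise.

### 3.2 Low-rank matrices

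Identify $\mathbb R^d$ with $\mathbb R^{q\times q}$. Let $\theta=U_1U_2^\top/\sqrt r$, where $U_1,U_2$ are independent uniform $q\times r$ matrices with orthonormal columns. This is the uniform prior on a compact manifold of dimension $k=2r(q-r)+r(r-1)/2$.

**Proposition 6.** *Let $X$ be a Gaussian design, and let $n\to\infty$ with $k/n\to\rho\in(1,\infty)$. For any ranks $1\le r\le q$ and all $\sigma>0$,*
$$\frac{\sigma^4}{1+\sigma^2}\le\mathbb E_X\mathsf{Train}(\sigma^2)\le\frac{\sigma^4}{1-\rho^{-1}-o(1)+\sigma^2},$$
*where the $o(1)$ term does not depend on $\sigma$.*

An exactly low-rank prior can therefore have a memorization threshold of constant order, even when $k/d\to0$.

## 4 Bounding the Bayes residual

The Bayes residual is $y-X\widehat\theta_{\mathsf B}=\sigma\,\mathbb E[\tau\mid y]$, so
$$n\,\mathsf{Train}(\sigma^2)=\sigma^2\,\mathbb E\big\|\mathbb E[\tau\mid y]\big\|^2.\tag{5}$$
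This section states the bounds behind Theorems 1 and 2. They are proved in Appendix D.

### 4.1 Integration by parts along the support

Let $\pi$ be a manifold prior with $k\ge n$, and let $x_1,\dots,x_n$ be the rows of $X$. In an orthonormal basis of $T_\theta M$, define
$$A_{ja}=x_j\cdot t_a,\qquad S^j_{ab}=x_j\cdot\mathrm{II}(t_a,t_b),\qquad\|S\|^2=\sum_j\|S^j\|_F^2 .$$
Call $\theta$ *regular* if the $n\times k$ matrix $A$ has rank $n$. At regular points set
$$G=(AA^\top)^{-1},\qquad Q=I_k-A^\top GA,\qquad W_i=A^\top Ge_i,\qquad\Lambda=\operatorname{Tr}G,$$
and put $\Lambda=\infty$ elsewhere. The tangent fields $W_i$ satisfy $XW_i=e_i$, $W_i\cdot W_j=G_{ij}$ and $QW_i=0$. Define vectors $D$ and $W\chi$ in $\mathbb R^n$ by
$$D_i=\operatorname{div}_MW_i+W_i\cdot\nabla_M\log f,\qquad(W\chi)_i=W_i\cdot\nabla_M\chi .$$

**Lemma 7.** *If $\chi$ is smooth with compact support in the regular set, then*
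$$\mathbb E[\tau\mid y]=\mathbb E\big[(1-\chi)\tau-\sigma(\chi D+W\chi)\mid y\big].$$

Fix a smooth $\zeta:[0,\infty]\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$.

**Lemma 8.** *At regular points,*
$$\operatorname{div}_MW_i=\sum_j\langle S^j,B_{ij}\rangle,\qquad B_{ij}=G_{ij}Q-\tfrac12\big(W_iW_j^\top+W_jW_i^\top\big).\tag{6}$$
*Moreover, for $\varepsilon>0$ and a constant $C$ depending only on $n,k,\zeta$,*
$$\|D\|\le\Lambda^{1/2}\|\nabla_M\log f\|+C\|S\|\Lambda,\qquad\|W\zeta(\varepsilon\Lambda)\|\le C\|S\|\Lambda\,\mathbf 1\{1\le\varepsilon\Lambda\le2\}.$$

### 4.2 A lower bound from the edge of the support

For a compactly supported prior, let $K$ be the convex hull of $X(\operatorname{supp}\pi)$. Define the signed depth
$$z(y)=\min_{\|u\|=1}\Big(\max_{y'\in K}u\cdot y'-u\cdot y\Big).$$
It is nonnegative on $K$ and equals $-\operatorname{dist}(y,K)$ outside $K$.

**Lemma 9.** *For every compactly supported prior, every $X$ and every $\sigma>0$,*
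$$\mathsf J(\sigma^2)\ge\frac{\mathbb P(\|\tau\|<1)}{2n}\;\mathbb E\,\frac1{(z(X\theta)+3\sigma)^2}.$$

## 5 Discussion

Memorization does not require the prior to have a density. On a compact manifold it requires only that the dimension reach the sample size. The Fisher information criterion of [2] detects it only from four dimensions higher, and from there on curvature gives an explicit threshold.

Two questions remain open. First, suppose a bounded prior gives mass $O(r^s)$ to every ball of radius $r$. Theorem 3 shows that $s>n+4$ implies $\mathsf J_\pi<\infty$ almost surely, and Theorem 1 shows that $s=n+3$ does not. We do not determine the critical exponent under this uniform condition. Second, our almost-everywhere statements cover every design with a density, but not designs with discrete entries.

## References

[1] L. Barletta and A. Dytso. Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726, 2026.

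[2] C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.

[3] C. Cheng, J. Duchi and R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*, 2022.

[4] M. Dajczer and R. Tojeiro. *Submanifold Theory: Beyond an Introduction*. Springer, 2019.

[5] V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

[6] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

[7] P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 1995.

[8] J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.*, 1954.

[9] J. N. Mather. Generic projections. *Ann. of Math.*, 1973.

[10] I. Nourdin and D. Nualart. Fisher information and the fourth moment theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.

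[11] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 2000.

[12] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

[13] L. Van Hove. The occurrence of singularities in the elastic frequency distribution of a crystal. *Phys. Rev.*, 1953.

[14] D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 1988.

[15] Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 2011.

## Appendix A. Technical lemmas

We use four known results.

**Lemma A.1** (Parametric transversality [6]). *Let $F:\mathbb R^N\times U\to Y$ be a smooth submersion and let $Y_0\subset Y$ be a submanifold. Then $F(x,\cdot)$ is transversal to $Y_0$ for almost every $x$.*

**Lemma A.2** (Inverse Wishart moments [14]). *Let $A$ be an $n\times k$ standard Gaussian matrix with $m=k-n\ge4$, and let $G=(AA^\top)^{-1}$. Then*
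$$\mathbb E\operatorname{Tr}G=\frac n{m-1},\qquad\mathbb E\operatorname{Tr}G^2=\frac{n(k-1)}{m(m-1)(m-3)}.$$

**Lemma A.3** (Umbilical submanifolds [4]). *A connected submanifold of $\mathbb R^d$ of dimension $k\ge2$ with $\mathrm{II}^\circ\equiv0$ is an open subset of an affine $k$-plane or a round $k$-sphere.*

**Lemma A.4** (Lions–Villani [7]). *Let $q$ be the convolution of a nonzero, finite, compactly supported positive measure with a Gaussian density. Then*
$$\Big(\int\frac{(\partial_iq)^4}{q^2}\Big)^{1/2}\le3\|\partial_i^2q\|_{L^2}.$$

In this setting the last lemma is immediate. Integration by parts gives $\int(\partial_iq)^4/q^2=3\int(\partial_iq)^2\,\partial_i^2q/q$, and Cauchy–Schwarz finishes the proof.

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 1

Constants in this proof may depend on $\pi$ and $X$.

**Part I: The case $k<n$.** Fix $\theta\in M$. The set
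$$\{(X,\theta'):\theta'\in M\setminus\{\theta\},\ X(\theta'-\theta)=0\}$$
is a manifold of dimension $nd+k-n<nd$, so its projection to the $X$ coordinate is null. Almost every $X$ is also injective on $T_\theta M$. By Fubini's theorem and compactness, for almost every $X$ and $\pi$-almost every $\theta$, the set $X(M)$ is a smooth $k$-dimensional submanifold near $X\theta$.

Let $\widehat y$ be a point of $X(M)$ nearest to $y$. Then $\|\widehat y-X\theta\|\le2\sigma\|\tau\|$, and $(\widehat y-X\theta)/\sigma$ converges to the projection of $\tau$ onto $X(T_\theta M)$. Dominated convergence gives
$$\mathbb E\|X\widehat\theta_{\mathsf B}-X\theta\|^2\le\mathbb E\|\widehat y-X\theta\|^2=(k+o(1))\sigma^2 .$$
The left side equals $n\sigma^2-n\,\mathsf{Train}(\sigma^2)$. Hence $(1-k/n-o(1))\sigma^2\le\mathsf{Train}(\sigma^2)\le\sigma^2$.

From now on $m\ge0$.

**Part II: The mass of nearly singular points.** We claim that for almost every $X$,
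$$\pi(\Lambda>u)\le Cu^{-(m+1)/2}\qquad\text{for all }u>0.\tag{7}$$

In a local frame, the map $(X,\theta)\mapsto A$ is a submersion. By Lemma A.1, for almost every $X$ the map $\theta\mapsto A(\theta)$ is transversal to each manifold of matrices of fixed rank. Fix such an $X$.

Suppose $A(\theta_0)$ has rank $n-j$ with $j\ge1$. After permuting rows and columns, its leading block $A_{11}$ of size $n-j$ is invertible near $\theta_0$. The matrices of rank $n-j$ are locally the zero set of the Schur complement
$$Z=A_{22}-A_{21}A_{11}^{-1}A_{12}\in\mathbb R^{j\times(m+j)}.$$
Transversality says that $\theta\mapsto Z(\theta)$ is a submersion at $\theta_0$. On a small neighborhood of $\theta_0$, it therefore pushes $\pi$ to a measure with bounded density and bounded support. Block elimination gives $s_{\min}(A)\ge c\,s_{\min}(Z)$ there.

If $s_{\min}(Z)\le\varepsilon$, then some row of $Z$ lies within $\sqrt j\,\varepsilon$ of the span of the other rows. That span has codimension at least $m+1$, so the event has mass $O(\varepsilon^{m+1})$. Cover $M$ by finitely many neighborhoods and use $\Lambda\le n/s_{\min}(A)^2$. This proves (7).

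**Part III: The upper bound.** Apply Lemma 7 with $\chi=\zeta(\sigma\Lambda)$. On the compact manifold $M$, the quantities $\|S\|$, $\|\nabla_M\log f\|$ and $1/\Lambda$ are bounded. By (5), Jensen's inequality and Lemma 8,
$$\frac{\mathsf{Train}(\sigma^2)}{\sigma^2}\le C\,\mathbb E\min(1,\sigma^2\Lambda^2)=2C\sigma^2\int_0^{1/\sigma}u\,\pi(\Lambda>u)\,du .$$
With (7), this gives
$$\mathsf{Train}(\sigma^2)\le C\sigma^4\Big(1+\int_1^{1/\sigma}u^{(1-m)/2}\,du\Big)\asymp\psi_m(\sigma).$$

**Part IV: The lower bound.** We first show that for almost every $X$ there is $t_0>0$ such that
$$\pi\big(z(X\theta)\le t\big)\ge c\,t^{(m+1)/2}\qquad\text{for }0<t\le t_0.\tag{8}$$

The support function of $M$ is differentiable almost everywhere. So for almost every $x_1$, the function $x_1\cdot\theta$ has a unique maximizer $\theta_0$ on $M$. Let $a_1$ be the first row of $A$, and let $A'$ consist of the other rows. Given $x_1$, the matrix $A'(\theta_0)$ has rank $n-1$ for almost every $(x_2,\dots,x_n)$.

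For small $v\in\mathbb R^{n-1}$, let $\theta(v)$ maximize $(1,v)\cdot X\theta$ on $M$. By compactness and uniqueness, $\theta(v)\to\theta_0$ as $v\to0$. The first-order condition $a_1+A'^\top v=0$ gives
$$v=\Gamma(\theta(v)),\qquad\Gamma=-(A'A'^\top)^{-1}A'a_1 .$$
The map $\Gamma$ is Lipschitz near $\theta_0$, so $\|\theta(v)-\theta(v')\|\ge c\|v-v'\|$.

Hence, for small $\varepsilon$, there are at least $c\varepsilon^{-(n-1)}$ disjoint balls in $M$ of radius $\varepsilon$ centered at points $\theta(v)$. When $n=1$, take the single ball at $\theta_0$. Each ball has mass at least $c\varepsilon^k$. Taylor expansion at the maximizer gives $z(X\theta)\le C\varepsilon^2$ on each of them. Their total mass is at least $c\varepsilon^{m+1}$, which proves (8).

Lemma 9 now yields
$$\mathsf J(\sigma^2)\ge c\int_0^\infty\frac{\pi(z(X\theta)\le t)}{(t+3\sigma)^3}\,dt\ge c'\int_\sigma^{t_0}t^{(m-5)/2}\,dt\asymp\frac{\psi_m(\sigma)}{\sigma^4}.\qquad∎$$

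### B.2 Proof of Theorem 2

We may assume that the right side of (2) is finite. Write $g=\nabla_M\log f$.

**Part I: Averaging $\|D\|^2$ over the design.** Fix $\theta$. For a symmetric matrix $B$, put $\mathrm{II}(B)=\sum_{a,b}B_{ab}\,\mathrm{II}(t_a,t_b)$. By (6),
$$D_i=W_i\cdot g+\sum_jx_j\cdot\mathrm{II}(B_{ij}).$$
The vectors $\mathrm{II}(B_{ij})$ are normal to $M$ and depend on $X$ only through $A$. The normal components of the rows $x_j$ are independent standard Gaussians, independent of $A$. Therefore
$$\mathbb E_X\|D\|^2=\sum_i\mathbb E_X(W_i\cdot g)^2+\sum_{i,j}\mathbb E_X\|\mathrm{II}(B_{ij})\|^2 .$$

The law of $A$ is invariant under the orthogonal group of $T_\theta M$. So the first sum equals $\|g\|^2\,\mathbb E_X\operatorname{Tr}G/k$, and the law of each $B_{ij}$ is invariant under orthogonal conjugation.

Traceless symmetric matrices form an irreducible representation of dimension $(k-1)(k+2)/2$. Given $\operatorname{Tr}B_{ij}$, the traceless part $B_{ij}^\circ$ is therefore centered and isotropic in that space. It follows that
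$$\mathbb E_X\|\mathrm{II}(B_{ij})\|^2=\|h\|^2\,\mathbb E_X(\operatorname{Tr}B_{ij})^2+\frac{2\|\mathrm{II}^\circ\|^2}{(k-1)(k+2)}\,\mathbb E_X\|B_{ij}^\circ\|_F^2 .$$

From the definition of $B_{ij}$,
$$\operatorname{Tr}B_{ij}=(m-1)G_{ij},\qquad\|B_{ij}\|_F^2=mG_{ij}^2+\tfrac12\big(G_{ii}G_{jj}+G_{ij}^2\big).$$
Since $(\operatorname{Tr}G)^2\le n\operatorname{Tr}G^2$,
$$\sum_{i,j}\|B_{ij}^\circ\|_F^2\le\Big(m+\frac{n+1}2\Big)\operatorname{Tr}G^2<(k+2)\operatorname{Tr}G^2 .$$
Now apply Lemma A.2 and integrate over $\theta$. This shows that $\frac1n\mathbb E_X\mathbb E\|D\|^2$ is at most the right side of (2), with equality if and only if $\mathrm{II}^\circ\equiv0$.

**Part II: Removing the cutoff.** For almost every $X$, the functions $\Lambda$, $\|S\|$ and $\|D\|$ belong to $L^2(\pi)$. Take $\chi=\zeta(\varepsilon\Lambda)\,\zeta(\varepsilon\|\theta\|)$. By Lemma 8,
$$\|W\chi\|\le C\varepsilon\Lambda^{1/2}+C\|S\|\Lambda\,\mathbf 1\{\varepsilon\Lambda\ge1\},$$
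which tends to zero in $L^1(\pi)$ as $\varepsilon\to0$. Lemma 7 then gives $\mathbb E[\tau\mid y]=-\sigma\,\mathbb E[D\mid y]$.

Put $\bar D=\mathbb E[D\mid X\theta]$. Then $\mathbb E[D\mid y]=\mathbb E[\bar D\mid y]$. This converges to $\bar D$ in $L^2$ as $\sigma\to0$, as one sees by approximating $\bar D$ with bounded continuous functions of $X\theta$. By (5),
$$\mathsf J_\pi=\tfrac1n\mathbb E\|\bar D\|^2\le\tfrac1n\mathbb E\|D\|^2 .$$
Together with Part I, this proves (2).

**Part III: Equality.** Equality holds exactly when $\mathrm{II}^\circ\equiv0$ and, for almost every $X$, the vector $D$ is a function of $X\theta$. By Lemma A.3, the first condition makes $M$ a plane or a sphere. Then (6) gives
$$D=GX\big(g+(m-1)h\big).$$

On a plane, $G$ is constant and $h=0$. On a sphere with center $\theta_*$ and radius $R$,
$$h=-\frac{\theta-\theta_*}{R^2},\qquad G^{-1}=XPX^\top-\frac{X(\theta-\theta_*)(\theta-\theta_*)^\top X^\top}{R^2},$$
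where $P$ projects onto the span of $M-\theta_*$. In both cases $G$ and $Xh$ are functions of $X\theta$. So equality holds exactly when $Xg$ is also a function of $X\theta$. This is true for the two priors in the statement.

Conversely, suppose $Xg$ is a function of $X\theta$ for almost every $X$. Differentiating along a regular fiber gives $X\partial_tg=0$ for every tangent vector $t$ with $Xt=0$. Here $\partial_t$ is the derivative in $\mathbb R^d$. By continuity, this holds for every $X$ that is regular at $\theta$. Such matrices are dense in $\{X:Xt=0\}$, so $\partial_tg$ is parallel to $t$.

On a sphere, the normal component of $\partial_tg$ is $(t\cdot g)h$, so $g=0$. On a plane, the Hessian of $\log f$ is a scalar matrix at every point. Since $k\ge2$, the scalar is constant, so $f$ is an isotropic Gaussian density. ∎

### B.3 Proof of Theorem 3

**Part I: The upper bound.** Let $p$ be the density of $y$ given $X$. For $v\in\{\pm1\}^n$, let $O_v$ be the orthant on which $v\cdot y=\|y\|_1$. Writing $\phi_{\sigma^2}$ for the density of $\mathsf N(0,\sigma^2I_n)$, put
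$$q_v(y)=e^{v\cdot y}p(y)=e^{n\sigma^2/2}\int e^{v\cdot X\theta}\,\phi_{\sigma^2}(y-X\theta-\sigma^2v)\,\pi(d\theta).$$
Pointwise,
$$\frac{(\partial_ip)^2}p\le2e^{-v\cdot y}\frac{(\partial_iq_v)^2}{q_v}+2p .$$
Since $\int_{O_v}e^{-2v\cdot y}\,dy\le1$, Cauchy–Schwarz and Lemma A.4 give
$$\int\frac{(\partial_ip)^2}p\le2+6\sum_v\|\partial_i^2q_v\|_{L^2}.\tag{9}$$

For $\theta,\theta'$ in the unit ball and $\xi\in\mathbb R^n$,
$$\Big|\mathbb E_X\,e^{v\cdot X(\theta+\theta')+\mathrm i\,\xi\cdot X(\theta-\theta')}\Big|\le e^{2n}\,e^{-\|\xi\|^2\|\theta-\theta'\|^2/2}.$$
Plancherel's theorem therefore gives, for $\sigma\le1$,
$$\begin{aligned}\mathbb E_X\|\partial_i^2q_v\|_{L^2}^2&\le C_n\,\mathbb E\int\xi_i^4\,e^{-\|\xi\|^2(2\sigma^2+\|\theta-\theta'\|^2)/2}\,d\xi\\&=C_n'\,\mathbb E\big(2\sigma^2+\|\theta-\theta'\|^2\big)^{-(n+4)/2}\\&\le C_n'\,\sigma^{s-n-4}\,\mathcal I_s(\pi).\end{aligned}$$
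Insert this into (9). The additive constant can be absorbed because $\mathcal I_s(\pi)\ge2^{-s}$. We obtain
$$\mathbb E_X\mathsf J(\sigma^2)\le C_n\,\sigma^{(s-n-4)/2}\,\mathcal I_s(\pi)^{1/2}.$$
This is (a). The bound on $\mathbb E_X\mathsf J_\pi$ follows by monotone convergence.

**Part II: The construction.** We place finer and finer grids near each vertex of a cube. For $j\ge2$, set
$$\ell_j=2^{-j^2},\qquad\sigma_j=2^{-j^3},\qquad w_j\propto j\,\sigma_j^{(s-n)/2},\qquad\sum_{j\ge2}w_j=1,$$
and
$$L_j=\big(j\sigma_j\mathbb Z^n\cap[\ell_j,2\ell_j]^n\big)\times\{\ell_j\}^{d-n}.$$
Let $\nu_j$ be uniform on the union of the $d$-dimensional balls of radius $\sigma_j/j$ centered at the points of $L_j$. Its support lies in $[\ell_j/2,3\ell_j]^d$.

Draw $U\sim\sum_jw_j\nu_j$ and an independent diagonal matrix $E$ of uniform random signs. Let $\pi$ be the law of
$$\theta=d^{-1/2}E(U-\mathbf 1).$$
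This prior is absolutely continuous and supported in the unit ball.

Let $n<t<s$, so that $t<d$. We have $|L_j|=\sigma_j^{-n+o(1)}$. Separating pairs in the same ball from pairs in different balls gives
$$\mathcal I_t(\nu_j)\le\frac C{|L_j|}\Big[(\sigma_j/j)^{-t}+(j\sigma_j)^{-t}\sum_{a\in\mathbb Z^n\setminus\{0\}}\|a\|^{-t}\Big]=\sigma_j^{n-t+o(1)}.$$
The support of $\nu_j$ is at distance at least $\ell_j/4$ from that of every other $\nu_i$. Copies with different signs are a constant distance apart. Hence
$$\mathcal I_t(\pi)\le C\Big(1+\sum_j\sigma_j^{s-t+o(1)}+\sum_jw_j\ell_j^{-t}\Big)<\infty .$$
Energies of lower order are then finite as well.

**Part III: The lower bound.** Almost every $X$ has linearly independent first $n$ columns and no zero entry in its first row. Fix such an $X$. Choose the sign matrix $E_*$ for which $X'=d^{-1/2}XE_*$ has a positive first row.

Up to a fixed translation, $X\theta=X'\widetilde U$. Here $\widetilde U_a=U_a$ where $E$ and $E_*$ agree, and $\widetilde U_a=2-U_a$ elsewhere. We translate $y$ in the same way. The first coordinate of $X'\widetilde U$ is comparable to $\|\widetilde U\|_1$.

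Let $\mathcal E_j$ be the event that $E=E_*$ and $U$ is drawn from $\nu_j$. It has probability $2^{-d}w_j$. Since $\ell_{j+1}/\ell_j\to0$, the following hold for large $j$:

- Off $\mathcal E_j$, the point $X'\widetilde U$ is at distance at least $c\ell_j$ from $X'L_j$.
- Distinct points of $X'L_j$ are at least $cj\sigma_j$ apart.

Take $\sigma=\sigma_j$. Define $b(y)=(y-X'a)/\sigma$ if $\|y-X'a\|\le\sigma$ for some $a\in L_j$, and $b(y)=0$ otherwise. By (5),
$$\frac{n\,\mathsf{Train}(\sigma^2)}{\sigma^2}\ge\mathbb E\big[2\tau\cdot b(y)-\|b(y)\|^2\big].$$

On $\mathcal E_j$, the signal lies within $O(\sigma/j)$ of a point of $X'L_j$. So $b(y)\to\tau\mathbf 1\{\|\tau\|\le1\}$ for almost every $\tau$, uniformly in the signal. By dominated convergence, the conditional expectation given $\mathcal E_j$ tends to $\mathbb E[\|\tau\|^2;\|\tau\|\le1]>0$.

Off $\mathcal E_j$, we have $b(y)=0$ unless $\|\tau\|\ge c\ell_j/\sigma_j-1$. By the Gaussian tail bound, this contributes $o(w_j)$. Thus, for large $j$,
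$$\mathsf{Train}(\sigma_j^2)\ge c\,w_j\sigma_j^2=c'\,j\,\sigma_j^{2+(s-n)/2}.\qquad∎$$

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 5

Thickening adds independent $\mathsf N(0,\eta XX^\top/d)$ noise to $X\theta$. Let $0<a\le b$ be the extreme eigenvalues of $XX^\top/d$. Adding independent Gaussian noise cannot increase Fisher information, so
$$\mathsf J(b\eta)\le\mathsf J_{\pi_\eta}\le\mathsf J(a\eta),$$
where $\mathsf J(\cdot)$ refers to $\pi$. Theorem 1 gives the result. ∎

### C.2 Proof of Proposition 6

The manifold is an orbit of $O(q)\times O(q)$. So $f$ is constant, and it suffices to compute the curvature at $Y_0/\sqrt r$, where $Y_0=\operatorname{diag}(I_r,0)$.

The only matrices fixed by the stabilizer of $Y_0$ are multiples of $Y_0$, so $h$ is radial. Since $M$ lies in the unit sphere, $h\cdot\theta=-1$. Hence $\|h\|=1$.

On $\sqrt r\,M$ we have $YY^\top Y=Y$. Let $E_{ab}$ denote the matrix units. An orthonormal tangent basis at $Y_0$ consists of
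$$E_{ai},\quad E_{ia}\quad(a\le r<i),\qquad(E_{ab}-E_{ba})/\sqrt2\quad(a<b\le r).$$
The derivative $\mathcal L$ of $YY^\top Y-Y$ at $Y_0$ vanishes on the tangent space. It acts as $2$ on symmetric upper-left blocks and as $-1$ on lower-right blocks, and these blocks span the normal space. Differentiating twice along a curve gives
$$\mathcal L\ddot Y=-2\big(\dot Y\dot Y^\top Y_0+\dot YY_0^\top\dot Y+Y_0\dot Y^\top\dot Y\big).$$

By polarization, the second fundamental form of $\sqrt r\,M$ is bounded by an absolute constant on pairs of basis elements. It vanishes unless the two elements share an index, and there are at most $4qk$ such pairs. After rescaling,
$$\|\mathrm{II}^\circ\|^2\le Crqk=O(k^2),$$
because $k\ge r(q-1)/2$.

Now (3) gives $\mathbb E_X\mathsf J_\pi\le\rho/(\rho-1)+o(1)$, and also $\mathbb E_X\mathsf V_\pi=1$. The lower bound in (1) is convex in $\mathsf V_\pi$, and the upper bound is concave and increasing in $\mathsf J_\pi$. Jensen's inequality completes the proof. ∎

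## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 7

Let $b\in C_c^\infty(\mathbb R^n)$. Integrate by parts first in $\tau$ and then on $M$, using $XW_i=e_i$:
$$\begin{aligned}\mathbb E[\chi\,\tau_i\,b(y)]&=\sigma\,\mathbb E[\chi\,\partial_ib(y)]\\&=\sigma\,\mathbb E\big[\chi\,W_i\cdot\nabla_M\,b(X\theta+\sigma\tau)\big]\\&=-\sigma\,\mathbb E\big[(\chi D_i+(W\chi)_i)\,b(y)\big].\end{aligned}$$
Add $\mathbb E[(1-\chi)\tau_i\,b(y)]$ to both sides. Since $b$ is arbitrary, the claim follows. ∎

### D.2 Proof of Lemma 8

Choose an orthonormal frame that is parallel at $\theta$. Then $\partial_aA_{jb}=S^j_{ab}$ at $\theta$. For $A^+=A^\top G$,
$$\partial_aA^+=Q(\partial_aA)^\top G-A^+(\partial_aA)A^+ .$$
Summing the $(a,i)$ entries over $a$ gives
$$\operatorname{div}_MW_i=\sum_j\big(G_{ij}\operatorname{Tr}(QS^j)-W_j^\top S^jW_i\big),$$
which is (6). The bound on $\|D\|$ follows because $\sum_i\|W_i\|^2=\Lambda$.

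Finally, $\partial_a\Lambda=-2\operatorname{Tr}\big(G(\partial_aA)A^+\big)$, so $\|\nabla_M\Lambda\|\le2\|S\|\Lambda^{3/2}$. Hence
$$\|W\zeta(\varepsilon\Lambda)\|\le2\varepsilon\,|\zeta'(\varepsilon\Lambda)|\,\|S\|\Lambda^2 .$$
This gives the last bound, since $\zeta'$ is supported in $[1,2]$. ∎

### D.3 Proof of Lemma 9

Write $R=y-X\widehat\theta_{\mathsf B}$ and $\mathcal J=n\mathsf J(\sigma^2)=\mathbb E\|R\|^2/\sigma^4$. For a bounded Lipschitz vector field $b$, Gaussian integration by parts gives
$$|\mathbb E\operatorname{div}b(y)|=\sigma^{-2}\,|\mathbb E[R\cdot b(y)]|\le\big(\mathcal J\,\mathbb E\|b(y)\|^2\big)^{1/2}.\tag{10}$$

The function $z$ is a minimum of affine functions with unit gradients. So it is concave and $1$-Lipschitz, and $\|\nabla z\|=1$ almost everywhere. Let $z_\varepsilon$ be a mollification of $z$, and put
$$\varphi(t)=\frac1{\max(t+2\sigma,\sigma)},\qquad b=\varphi(z_\varepsilon)\nabla z_\varepsilon .$$
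Since $z_\varepsilon$ is concave, almost everywhere
$$-\operatorname{div}b\ge(z_\varepsilon+2\sigma)^{-2}\,\|\nabla z_\varepsilon\|^2\,\mathbf 1\{z_\varepsilon>-\sigma\}.$$

Set $a=\mathbb E[(z(y)+2\sigma)^{-2};\,z(y)>-\sigma]$. Letting $\varepsilon\to0$ in (10) and applying Fatou's lemma gives
$$a^2\le\mathcal J\big(a+\sigma^{-2}\,\mathbb P(z(y)\le-\sigma)\big).$$
The posterior mean $X\widehat\theta_{\mathsf B}$ lies in $K$, so $\|R\|\ge\sigma$ whenever $z(y)\le-\sigma$. Thus $\sigma^{-2}\,\mathbb P(z(y)\le-\sigma)\le\mathcal J$. It follows that $a^2\le\mathcal J(a+\mathcal J)$, and so $a\le2\mathcal J$.

On the event $\|\tau\|<1$, we have $-\sigma<z(y)\le z(X\theta)+\sigma$. Therefore
$$a\ge\mathbb P(\|\tau\|<1)\;\mathbb E\big(z(X\theta)+3\sigma\big)^{-2},$$
which proves the lemma. ∎
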